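\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of global convergence of the subgradient method
without coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a locally Lipschitz semialgebraic function whose continuous-time
subgradient trajectories are bounded. Cai, Lai, and Li showed that the
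subgradient method with small step sizes of order $1/k$ then has uniformly
bounded iterates, which converge to a critical point. Their proof depends on a
diameter estimate of Lai and Song, which in turn depends on Lipschitz
stratifications. We give a short proof that uses neither. By semismoothness and
compactness, the subgradient inequality of convex analysis holds approximately
around each point, on a ball whose radius is at least a fixed power of the
accuracy. Expanding a squared distance on such balls shows that the iterates
cannot travel without lowering the objective. A second compactness argument
turns this local fact into the global theorem. The step sizes need not be
monotone.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a few measurements of a low-rank signal are grossly wrong, a common remedy
is to fit a factorized model under an $\ell_1$ loss. The objective is then
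nonsmooth and nonconvex, and often it is not coercive.

\begin{example}[Robust principal component analysis]\label{ex:rpca}
To approximate $M\in\R^{p\times q}$ by a matrix of rank at most $d$ in the
presence of outliers, one minimizes
\[
f(U,W):=\|UW^\top-M\|_1,\qquad U\in\R^{p\times d},\ W\in\R^{q\times d},
\]
where the norm is entrywise. Since $f(\lambda U,W/\lambda)=f(U,W)$ for all
$\lambda>0$, this objective is not coercive.
\end{example}

A basic algorithm for such problems is the subgradient method
\begin{equation}\label{eq:update}
x_{k+1}=x_k-\alpha_kv_k,\qquad v_k\in\partial f(x_k),\qquad k\in\N,
\end{equation}
with step sizes $\alpha_k>0$, where $\partial f$ is the Clarke subdifferential.
Its output $(x_k)_{k\in\N}$ is called a \emph{subgradient sequence}. The
objective can increase along the sequence and its sublevel sets can be
unbounded, so it is not evident that the iterates remain bounded. The main
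theorem of Cai, Lai, and Li \cite[Theorem~2.8]{CLL26} says that they do, provided
that $f$ is locally Lipschitz and semialgebraic, the solutions of
$\gamma'\in-\partial f(\gamma)$ are bounded, and the step sizes are
nonincreasing with $\alpha_k\le\bar\alpha/(k+1)$ for a small $\bar\alpha$. The
statement is elementary, but its proof draws on deep results from singularity
theory. This raises a question:

\begin{center}
Does the theorem follow directly from the standard properties of semialgebraic
functions?
\end{center}

We first describe the known route. Cluster points of bounded subgradient
sequences are critical under the usual step size rules \cite{DDKL20}. The
difficulty is to exclude a slow drift along the critical set. The chain rule and
the \L ojasiewicz inequality exclude it in continuous time, but an example of
R\'ios-Zertuche \cite{RZ22} shows that they do not suffice in discrete time. Lai
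and Song \cite[Theorem~1.1]{LS25} resolved this by bounding the diameter of a
subgradient sequence in terms of function values and step sizes. They construct
a Lipschitz stratification with $L$-regular strata, project the iterates onto
the strata, and follow the passages from one stratum to another. Chzhen and
Schechtman \cite[Theorem~5]{CS26} later gave a second proof that bounded
sequences converge for step sizes of order $1/k$. It also uses Lipschitz
stratifications, together with a rule for selecting the active stratum. The
proof in \cite{CLL26} combines the estimate of \cite{LS25} with a uniform bound
of Josz \cite[Lemma~1]{Jos23} on the lengths of trajectories, a tracking lemma,
and a recursion over sets of initial points modeled on \cite{Jos23}.

We answer the question affirmatively by replacing both the local and the global
part of this route. The local estimate is proved from scratch in
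Lemmas~\ref{lem:radius}--\ref{lem:exit}, with no strata, projections, or
curvature bounds. The key observation is Lemma~\ref{lem:radius}: semismoothness,
a pointwise property, becomes uniform if each point may choose its own scale
from a polynomial range. For the global part, we consider the set of points near
which the iterates can escape to infinity, and we show that it is empty. This
requires no bound on the lengths of trajectories.

Several ingredients are borrowed. The study of the objective up to the first
exit from a small ball, for functions of semismooth type, goes back to
Nurminskii and Norkin \cite{Nur79,Nor80} (see also \cite{EN98}), who used it
qualitatively to rule out noncritical cluster points. The expansion of the
squared distance is the classical tool of the convex case \cite{Sho85}. The
telescoping of a reparametrized objective is due to \L ojasiewicz and Kurdyka
\cite{Kur98}, and the shape of our estimate \eqref{eq:diameter} is that of
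\cite{LS25}. The idea of descending through the finitely many critical values is
taken from \cite{Jos23,CLL26}. Our exponents are not explicit, so we do not
recover the rates of \cite{CS26}. We also do not revisit the separate result
\cite[Theorem~3.1]{CLL26} on spurious critical points in rank one.

\subsection{Notations}
Indices range over $\N:=\{0,1,2,\dots\}$. The space $\R^n$ carries its Euclidean
inner product and norm, and all balls $B(x,r)$ are closed. The convex hull and
the diameter of a set $A$ are $\conv A$ and $\diam A$, and
$\partial f(A):=\bigcup_{x\in A}\partial f(x)$. For a subgradient sequence we
put $t_0:=0$ and $t_k:=\alpha_0+\dots+\alpha_{k-1}$. The \emph{polygon} of the
sequence is the piecewise affine curve that passes through $x_k$ at time $t_k$.

\section{From bounded trajectories to bounded and convergent iterates}
\label{sec:results}

Let $f:\R^n\to\R$ be locally Lipschitz. The Clarke subdifferential
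$\partial f(x)$ is the convex hull of all limits of gradients $\nabla f(y)$ as
$y\to x$ through points of differentiability. The map $\partial f$ is locally
bounded and upper semicontinuous, with nonempty compact convex values
\cite{Cla90}. If $0\in\partial f(x)$, then $x$ is a \emph{critical point} and
$f(x)$ is a \emph{critical value}. A \emph{subgradient trajectory} is a locally
absolutely continuous curve $\gamma:[0,T)\to\R^n$, where $0<T\le\infty$, such
that
\begin{equation}\label{eq:inclusion}
\gamma'(t)\in-\partial f(\gamma(t))\quad\text{for almost every }t.
\end{equation}
Sequences and trajectories are linked by the usual compactness property of Euler
polygons, which combines the Arzel\`a--Ascoli theorem with the convergence
theorem for differential inclusions.

\begin{lemma}[{\cite[Sections~0.3 and~1.4]{AC84}}]\label{lem:euler}
Let $\gamma_1,\gamma_2,\dots$ be polygons of subgradient sequences whose largest
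step sizes tend to zero. If they are defined and uniformly bounded on
$[0,\tau]$, then a subsequence converges uniformly on $[0,\tau]$ to a Lipschitz
solution of \eqref{eq:inclusion}.
\end{lemma}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given
by polynomial inequalities, and a function is semialgebraic if its graph is. We
use two textbook facts \cite[Propositions~2.2.4 and~2.6.1]{BCR98}. First, a set
defined from semialgebraic sets by a first-order formula is semialgebraic
(Tarski--Seidenberg); an example is the graph of $\partial f$ when $f$ is
semialgebraic. Second, a semialgebraic function $R:(0,1]\to(0,\infty)$ satisfies
$R(\eta)>\eta^N$ for some integer $N\ge1$ and all small $\eta$. We also use the
following standard properties.

\begin{lemma}\label{lem:standard}
Let $f:\R^n\to\R$ be locally Lipschitz and semialgebraic.
\begin{enumerate}[label=\textup{(\roman*)}]
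\item\label{it:chain} \textup{(Chain rule \cite[Theorem~5.8]{DDKL20})} If
$\gamma$ is an absolutely continuous curve, then for almost every $t$ we have
$(f\circ\gamma)'(t)=\langle v,\gamma'(t)\rangle$ for all
$v\in\partial f(\gamma(t))$.
\item\label{it:sard} \textup{(Sard property \cite[Corollary~9]{BDLS07})} The set
of critical values of $f$ is finite.
\item\label{it:loja} \textup{(\L ojasiewicz inequality
\cite[Section~4]{BDLS07})} For each $a\in\R^n$ there is a rational
$\theta\in(0,1)$ such that $|f(x)-f(a)|^\theta\le\|v\|$ for all $x$ near $a$ and
all $v\in\partial f(x)$.
\item\label{it:semi} \textup{(Semismoothness \cite{BDL09})} For each $z\in\R^n$
we have $f(y)-f(z)-\langle v,y-z\rangle=o(\|y-z\|)$ as $y\to z$, uniformly in
$v\in\partial f(y)$.
\end{enumerate}
\end{lemma}

In \ref{it:loja}, the usual multiplicative constant has been absorbed by
increasing $\theta$ and shrinking the neighborhood. Properties
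\ref{it:chain}--\ref{it:loja} also underlie the earlier proof. Property
\ref{it:semi} follows from \ref{it:chain} in a few lines, which we include in
Appendix~\ref{app:semi}. Along a subgradient trajectory, \ref{it:chain} gives
\begin{equation}\label{eq:energy}
f(\gamma(0))-f(\gamma(t))=\int_0^t\|\gamma'(s)\|^2\,ds .
\end{equation}

\begin{assumption}\label{ass:bounded}
The function $f:\R^n\to\R$ is locally Lipschitz and semialgebraic, and it has no
unbounded subgradient trajectory.
\end{assumption}

This is \cite[Assumption~2.6]{CLL26}, with one convention made explicit. In that
paper trajectories have $T=\infty$, and their existence is recalled for
functions that are bounded below. For such functions the two conventions agree,
because \eqref{eq:energy} yields
$\|\gamma(t)-\gamma(0)\|^2\le t\,(f(\gamma(0))-\inf f)$. In general, blow-up in
finite time has to be excluded. For $f(x)=-x^4$, the only trajectory on
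$[0,\infty)$ is $\gamma\equiv0$, yet the iterates diverge from $x_0=1$ whenever
$\sum_k\alpha_k=\infty$. Appendix~\ref{app:blowup} shows that our convention
discards no case in which the conclusion of \cite[Theorem~2.8]{CLL26} is true.

It is convenient to allow a larger class of step sizes than in \cite{CLL26}.

\begin{definition}
For an integer $m\ge1$, an \emph{$m$-sequence} is a subgradient sequence with
$\alpha_k\le1/(k+m)$ for all $k\in\N$.
\end{definition}

An $m$-sequence is also an $m'$-sequence for $1\le m'\le m$, and its tail
$(x_{k+j})_{j\in\N}$ is an $(m+k)$-sequence. Our main result reads as follows.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:bounded}, each bounded set $X_0\subset\R^n$ admits an
integer $m\ge1$ and a constant $c>0$ such that
\[
\diam\{x_k:k\in\N\}\le c
\]
for every $m$-sequence with $x_0\in X_0$. In particular, with $\bar\alpha:=1/m$,
this bound holds for every subgradient sequence with $x_0\in X_0$ and
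$\alpha_k\le\bar\alpha/(k+1)$ for all $k$.
\end{theorem}

The second assertion follows from the first since $m(k+1)\ge k+m$. It is
\cite[Theorem~2.8]{CLL26} without the requirement that the step sizes be
nonincreasing. The proof, in Section~\ref{sec:proof_main}, rests on one local
principle: to leave a neighborhood of any point, the iterates must lower the
objective by a definite amount (Lemma~\ref{lem:exit}). The same principle gives
convergence, so \cite[Corollary~2.9]{CLL26} also follows without \cite{LS25}.

\begin{corollary}\label{cor:convergence}
Each sequence in Theorem~\ref{thm:main} converges. Its limit is a critical point
if $\sum_k\alpha_k=\infty$, and in particular if $\alpha_k=\alpha/(k+1)$ with
$0<\alpha\le\bar\alpha$.
\end{corollary}

Assumption~\ref{ass:bounded} is known to hold in Example~\ref{ex:rpca}
\cite[Proposition~4.5]{JL23}, and for robust phase retrieval and nondegenerate
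robust matrix sensing \cite[Propositions~2.4 and~2.5]{CLL26}.

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

We begin with three local lemmas, in which $f$ is only required to be locally
Lipschitz and semialgebraic. Fix $a\in\R^n$, and subtract a constant from $f$ so
that $f(a)=0$. Let $\rho\in(0,1]$ be any radius small enough that
Lemma~\ref{lem:standard}\ref{it:loja} holds on $X:=B(a,\rho)$, with exponent
$\theta$. Let $L\ge1$ be a Lipschitz constant of $f$ on $B(a,5)$. The three
lemmas involve subgradients only at points of $B(a,4)$, and these have norm at
most $L$. Set
\[
\psi(s):=\int_0^s\frac{du}{|u|^\theta}
=\frac{\sgn(s)\,|s|^{1-\theta}}{1-\theta},\qquad s\in\R .
\]

Given $\eta\in(0,1]$ and $x\in X$, call $r\in(0,\eta]$ an \emph{$\eta$-radius at
$x$} if every $y\in B(x,2r)$ satisfies
\begin{align}
\langle v,x-y\rangle&\le f(x)-f(y)+\eta r
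&&\text{for all }v\in\partial f(y),\label{eq:convex}\\
|f(y)|^\theta&\le\|w\|+\eta
&&\text{for all }w\in\conv\partial f(B(x,2r)).\label{eq:averaged}
\end{align}
Up to the error terms, \eqref{eq:convex} is the subgradient inequality of a
convex function, and \eqref{eq:averaged} is the \L ojasiewicz inequality for
Goldstein's subdifferential \cite{Gol77}. The first lemma provides $\eta$-radii
that are not too small.

\begin{lemma}\label{lem:radius}
There is an integer $N\ge1$ such that, for all sufficiently small $\eta>0$, every
$x\in X$ has an $\eta$-radius $r\ge\eta^N$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1]$ and $z\in X$. By semismoothness at $z$, upper semicontinuity
of $\partial f$, and continuity of $f$, there is $r\in(0,\eta]$ such that all
$y\in B(z,3r)$ and $v\in\partial f(y)$ satisfy
\[
\langle v,z-y\rangle\le f(z)-f(y)+\frac{\eta r}{2},\qquad
v\in\partial f(z)+B\Bigl(0,\frac\eta2\Bigr),\qquad
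|f(y)|^\theta\le|f(z)|^\theta+\frac\eta2 .
\]
This same $r$ is an $\eta$-radius at every $x\in X$ with
$\|x-z\|\le\eta r/(4L)$. Indeed, $B(x,2r)\subset B(z,3r)$. Replacing $z$ by $x$
changes each side of the first inequality by at most $\eta r/4$, which gives
\eqref{eq:convex}. Each $w$ in \eqref{eq:averaged} lies in the convex set
$\partial f(z)+B(0,\eta/2)$, so the \L ojasiewicz inequality at $z$ gives
$\|w\|\ge|f(z)|^\theta-\eta/2\ge|f(y)|^\theta-\eta$.

Finitely many of these neighborhoods cover the compact set $X$. Hence
\[
R(\eta):=\inf_{x\in X}\ \sup\{r: r\text{ is an $\eta$-radius at }x\}>0
\qquad\text{for all }\eta\in(0,1].
\]
The function $R$ is semialgebraic by the Tarski--Seidenberg principle, since
$\theta$ is rational and, by Carath\'eodory's theorem, each $w$ in
\eqref{eq:averaged} is a convex combination of $n+1$ subgradients. Therefore
$R(\eta)>\eta^N$ for some $N$ and all small $\eta$.
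\end{proof}

The second lemma bounds the displacement of the iterates over one unit of time.

\begin{lemma}\label{lem:unit}
There is $C>0$ such that the following holds for all sufficiently small
$\eta>0$. If a subgradient sequence satisfies $x_0,\dots,x_K\in X$, $t_K\le1$,
and $\alpha_i\le\eta^{N+2}$ for all $i<K$, then
\[
\|x_K-x_0\|\le24\bigl(\psi(f(x_0))-\psi(f(x_K))\bigr)+C\eta^{1-\theta}.
\]
\end{lemma}

\begin{proof}
Let $\eta\le1/L^2$ be small enough for Lemma~\ref{lem:radius}. Define
\[
\phi(s):=\int_0^s\frac{du}{\max\{|u|^\theta,\eta\}},\qquad
V_i:=\phi(f(x_i))-48\eta\,t_i .
\]
The function $\phi$ is increasing and $(1/\eta)$-Lipschitz. In the spirit of
Ekeland's principle \cite{Eke74}, let $k\in\{0,\dots,K\}$ be the largest index
such that
\begin{equation}\label{eq:maximal}
\|x_k-x_0\|\le24(V_0-V_k).
\end{equation}
Let $r\ge\eta^N$ be an $\eta$-radius at $x_k$, and put $d_i:=\|x_i-x_k\|$. We
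claim that $d_K\le r$.

Suppose not. Let $l$ be the first index after $k$ with $d_l>r$, so that
$l\le K$, and put $T:=t_l-t_k$. For $k\le i<l$ we have $L^2\alpha_i\le\eta r$, so
the step from $x_i$ has length at most $r$ and changes $f$ by at most $\eta r$.
In particular $x_k,\dots,x_l\in B(x_k,2r)$. For these $i$, inequality
\eqref{eq:convex} gives
\begin{equation}\label{eq:square}
d_{i+1}^2-d_i^2
=2\alpha_i\langle v_i,x_k-x_i\rangle+\alpha_i^2\|v_i\|^2
\le2\alpha_i\bigl(f(x_k)-f(x_{i+1})+3\eta r\bigr).
\end{equation}
We will find $j\in\{k+1,\dots,l\}$ with $V_k-V_j\ge r/12$. Then
$d_j\le2r\le24(V_k-V_j)$, so $j$ also satisfies \eqref{eq:maximal}, contrary to
the choice of $k$.

\smallskip
\emph{Case 1: slow exit, $r\le12\eta T$.} The left side of \eqref{eq:square} is
positive for $i=l-1$, so $f(x_l)\le f(x_k)+3\eta r$. Hence
$V_k-V_l\ge-3r+48\eta T\ge r$, and we take $j=l$.

\smallskip
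\emph{Case 2: fast exit, $r>12\eta T$.} Let $j$ minimize $f(x_j)$ over
$\{k+1,\dots,l\}$. Summing \eqref{eq:square} gives
$r^2\le2T\bigl(f(x_k)-f(x_j)+3\eta r\bigr)$, and so
\[
f(x_k)-f(x_j)\ge\frac{r^2}{2T}-3\eta r\ge\frac{r^2}{4T}.
\]
The vector $w:=(x_k-x_l)/T$ is a convex combination of $v_k,\dots,v_{l-1}$, and
$\|w\|\le2r/T$. By \eqref{eq:averaged}, each of $|f(x_k)|^\theta$,
$|f(x_j)|^\theta$, and $\eta$ is at most $2r/T+\eta\le3r/T$. Thus
$\phi'\ge T/(3r)$ on $[f(x_j),f(x_k)]$, and
\[
V_k-V_j\ge\frac{T}{3r}\cdot\frac{r^2}{4T}=\frac r{12}.
\]

The claim is proved, so $\|x_K-x_k\|\le\eta$. With \eqref{eq:maximal} and
$t_k\le1$, this yields
\[
\|x_K-x_0\|\le\eta+24\bigl(\phi(f(x_0))-\phi(f(x_k))+48\eta\bigr).
\]
The integrands of $\phi$ and $\psi$ agree for $|u|\ge\eta$, so
$|\phi-\psi|\le\psi(\eta)$. Also $|f(x_k)-f(x_K)|\le L\eta$, so
$|\psi(f(x_k))-\psi(f(x_K))|\le2\psi(L\eta)$. We may therefore replace $\phi$ by
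$\psi$, and then $x_k$ by $x_K$. All error terms are at most a multiple of
$\eta^{1-\theta}$ that depends only on $L$ and $\theta$.
\end{proof}

Summing over blocks of doubling length gives the local principle announced in
Section~\ref{sec:results}.

\begin{lemma}\label{lem:exit}
For every $a\in\R^n$ and every sufficiently small $\rho>0$, there are
$\delta\in(0,\rho)$ and an integer $m_0\ge1$ with the following property. If an
$m_0$-sequence starts in $B(a,\delta)$ and $x_{K+1}$ is its first iterate outside
$B(a,\rho)$, then $f(x_K)\le f(a)-\delta$.
\end{lemma}

\begin{proof}
We keep the setting above, so $f(a)=0$. Consider an $m$-sequence with
$x_0,\dots,x_K\in X$, and cut it at the indices $k_i:=\min\{(2^i-1)m,K\}$,
$i\in\N$. From $k_i$ to $k_{i+1}$ there are at most $2^im$ steps, each with step
size at most $1/(2^im)$. If $m$ is large, Lemma~\ref{lem:unit} applies to every
such block with $\eta=(2^im)^{-1/(N+2)}$. Adding the resulting inequalities, with
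$\beta:=(1-\theta)/(N+2)$, we get
\begin{equation}\label{eq:diameter}
\|x_K-x_0\|\le24\bigl(\psi(f(x_0))-\psi(f(x_K))\bigr)
+\frac{Cm^{-\beta}}{1-2^{-\beta}} .
\end{equation}
If moreover $x_0\in B(a,\delta)$, $x_{K+1}\notin X$, and $f(x_K)>-\delta$, it
follows that
\[
\rho-\delta-\frac Lm\le24\bigl(\psi(L\delta)+\psi(\delta)\bigr)
+\frac{Cm^{-\beta}}{1-2^{-\beta}} .
\]
Choose $\delta$ so small and $m=m_0$ so large that this inequality fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E$ be the set of points $a\in\R^n$ with the following property: for each
$m\ge1$, there are an $m$-sequence $(x^m_k)_{k\in\N}$ and an index $K_m$ such that
\[
\|x^m_0-a\|\le1/m\qquad\text{and}\qquad\|x^m_{K_m}\|\ge m .
\]
The set $E$ is closed, because a $2m$-sequence that serves for a point within
distance $1/(2m)$ of $a$ serves as an $m$-sequence for $a$. Since a tail of an
$m$-sequence is an $m'$-sequence for all $m'\le m$, we also have the following.
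\begin{itemize}
\item[$(*)$] If, for all large $m$, $(x^m_k)_{k\in\N}$ is an $m$-sequence with
$\|x^m_{K_m}\|\ge m$ and $k_m\le K_m$, then every cluster point of
$(x^m_{k_m})_m$ belongs to $E$.
\end{itemize}
Suppose that the theorem fails for $X_0$. Then for each $m$ some $m$-sequence
starting in $X_0$ has diameter greater than $2m$, and hence an iterate of norm at
least $m$. By $(*)$ with $k_m=0$, the set $E$ is nonempty. In the two steps
below, $a$ is an arbitrary point of $E$, and $x^m_k$ and $K_m$ are as in the
definition of $E$.

\smallskip
\emph{Step 1: there is $b\in E$ with $f(b)<f(a)$.} Take $\rho$, $\delta$, and
$m_0$ from Lemma~\ref{lem:exit}. For large $m\ge m_0$ we have
$x^m_0\in B(a,\delta)$ and $x^m_{K_m}\notin B(a,\rho)$. The lemma then gives
$k_m<K_m$ with $x^m_{k_m}\in B(a,\rho)$ and $f(x^m_{k_m})\le f(a)-\delta$. By
$(*)$, any cluster point $b$ of $(x^m_{k_m})_m$ is as required.

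\smallskip
\emph{Step 2: there is a critical point $b\in E$ with $f(b)\le f(a)$.} Let
\[
\tau(a):=\bigl(1+\sup\{\|v\|:v\in\partial f(B(a,2))\}\bigr)^{-1}.
\]
The polygon of $(x^m_k)_{k\in\N}$ starts in $B(a,1)$, and its speed is less than
$1/\tau(a)$ until it leaves $B(a,2)$. For large $m$ we have
$x^m_{K_m}\notin B(a,2)$. The polygon is then defined on $[0,\tau(a)]$, stays in
$B(a,2)$ during this interval, and reaches $x^m_{K_m}$ only afterwards. By
Lemma~\ref{lem:euler}, a subsequence of these polygons converges on $[0,\tau(a)]$
to a solution of \eqref{eq:inclusion} starting at $a$. Each point of this
solution is a limit of vertices $x^m_{k_m}$ with $k_m<K_m$, so the solution lies
in $E$ by $(*)$.

Repeat this construction from the endpoint $a_1\in E$ of the solution, then from
the next endpoint $a_2$, and so on. Concatenation gives a subgradient trajectory
$\gamma:[0,T)\to E$ with $\gamma(0)=a$ and $T=\tau(a)+\tau(a_1)+\cdots$. It is
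bounded by Assumption~\ref{ass:bounded}. Since $\tau$ is bounded away from zero
on bounded sets, $T=\infty$. By \eqref{eq:energy}, $f\circ\gamma\le f(a)$ and
$\int_0^\infty\|\gamma'\|^2<\infty$. Hence there are times $s_i$ at which
\eqref{eq:inclusion} holds and $\gamma'(s_i)\to0$. Any cluster point $b$ of
$(\gamma(s_i))_i$ is as required, because $E$ and the graph of $\partial f$ are
closed.

\smallskip
Alternating the two steps produces an infinite sequence of critical points with
strictly decreasing values. This contradicts
Lemma~\ref{lem:standard}\ref{it:sard}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convergence}}

The sequence is bounded, so it has a cluster point $a$ with
$f(a)=\liminf_kf(x_k)$. Given a small $\rho>0$, take $\delta$ and $m_0$ from
Lemma~\ref{lem:exit}. Choose $k\ge m_0$ such that $x_k\in B(a,\delta)$ and
$f(x_j)>f(a)-\delta$ for all $j\ge k$. The tail starting at $x_k$ is an
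$m_0$-sequence, so by the lemma it never leaves $B(a,\rho)$. Hence $x_k\to a$.

Suppose that $\sum_k\alpha_k=\infty$ and $0\notin\partial f(a)$. By separation and
upper semicontinuity, there is $h\in\R^n$ with $\langle v_k,h\rangle\ge1$ for all
large $k$. Then \eqref{eq:update} gives $\langle x_k,h\rangle\to-\infty$, a
contradiction. \qed

\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:standard}\ref{it:semi}}\label{app:semi}

The result is due to Bolte, Daniilidis, and Lewis \cite{BDL09}, and the argument
by curve selection is standard. If the assertion fails at $z$, then for some
$\epsilon>0$ the semialgebraic set
\[
S:=\bigl\{(y,v):v\in\partial f(y),\
|f(y)-f(z)-\langle v,y-z\rangle|>\epsilon\|y-z\|\bigr\}
\]
has a point $(z,\bar v)$ in its closure. The curve selection lemma
\cite[Proposition~8.1.13]{BCR98} gives an analytic curve $(y(t),v(t))$, $|t|<1$,
that equals $(z,\bar v)$ at $t=0$ and lies in $S$ for $t>0$. Since $y(t)\ne z$ for
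$t>0$, we have $y(t)-z=t^pu+O(t^{p+1})$ with $u\ne0$ and $p\ge1$. By the chain
rule,
\[
f(y(t))-f(z)-\langle v(t),y(t)-z\rangle
=\int_0^t\langle v(s)-v(t),y'(s)\rangle\,ds=O(t^{p+1}).
\]
For small $t>0$ this contradicts $(y(t),v(t))\in S$. \qed

\subsection{The convention in Assumption~\ref{ass:bounded} loses no generality}
\label{app:blowup}

Let $f$ be locally Lipschitz and semialgebraic, and assume boundedness only for
trajectories with $T=\infty$. Suppose that the conclusion of
\cite[Theorem~2.8]{CLL26} holds for $f$. We show that
Assumption~\ref{ass:bounded} holds too.

Fix $a\in\R^n$. For small $\alpha>0$, the polygons with $x_0=a$ and
$\alpha_k=\alpha/(k+1)$ are defined on $[0,\infty)$ and uniformly bounded. Letting
$\alpha\to0$, Lemma~\ref{lem:euler} and a diagonal argument give a bounded
trajectory on $[0,\infty)$ starting at $a$. As at the end of Step~2, there is a
critical point $b$ with $f(b)\le f(a)$. Thus $f$ is bounded below by the least of
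its finitely many critical values. By \eqref{eq:energy} and the Cauchy--Schwarz
inequality, trajectories with $T<\infty$ are then bounded as well. \qed

\end{document}
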